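\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\braket}[2]{\langle#1|#2\rangle}
\newcommand{\hl}{\widehat{\lambda}}
\newcommand{\hZ}{\widehat{Z}}
\newcommand{\bnu}{\boldsymbol{\nu}}

\title{An Elementary Correctness Proof for\\ Hybrid Quantum-Classical Hamiltonian Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thermal measurements determine the interactions of a many-body system, but
recovering the interactions by gradient descent calls for a new Gibbs state at
every step. The hybrid algorithm of Wang, Li and Wang replaces that state by a
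Boltzmann mixture of variational eigenvectors. Their correctness theorem bounds
the resulting trace distance by the average eigenvalue error, and is proved
through free energies and the quantum Pinsker inequality. We give a
self-contained proof that uses only $e^x\ge 1+x$ and the Cauchy--Schwarz
inequality. It shows that the squared trace distance is at most the relative
error of the estimated partition function. A second short argument gives the
theorem, with the same constant, for the trace norm without the factor $1/2$.
We also recover the sample complexity of gradient estimation, using one
measurement per sample and observable.
\end{abstract}

\section{Introduction}

Hamiltonian learning asks for the interactions of a quantum system, given
measurement data. It arises whenever a simulator or a processor has to be
checked against the model it was built to realize. In the thermal version of the
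task, the Hamiltonian belongs to a known family
\begin{equation}
  H(\bnu)=\sum_{\ell=1}^m \nu_\ell E_\ell ,
\end{equation}
where the $E_\ell$ are $n$-qubit Pauli operators. The data are the expectations
$e_\ell$ of the $E_\ell$ in the unknown Gibbs state at inverse temperature
$\beta$. The true coefficients then minimize
\begin{equation}\label{eq:L}
  L(\bnu)=\log\tr e^{-\beta H(\bnu)}+\beta\sum_{\ell=1}^m\nu_\ell e_\ell ,
\end{equation}
see Ref.~\cite{AAKS}.

Wang, Li and Wang~\cite{WLW} proposed to minimize $L$ on near-term devices. They
train a circuit to diagonalize $H(\bnu)$ approximately, and compute the gradient
of $L$ from a mixture of its output states. The main theoretical guarantee for
this method is their correctness theorem~\cite[Proposition~3]{WLW}: the mixture
is close to the Gibbs state if the eigenvalues are accurate on average.

Their proof, the only one we know of, has four parts. A lemma compares the minima
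of two convex programs. The minima are identified with free energies. The
difference of the free energies is written as a quantum relative entropy.
Finally, the quantum Pinsker inequality is quoted. The noncommutative work lies
in that last inequality, which is usually derived from the monotonicity of
relative entropy under measurements~\cite{HOT}. Other derivations use uniform
convexity of Schatten norms~\cite{Carlen} or tracial joint spectral
measures~\cite{Schmitt}.

Our goal is to dispense with all four parts. Write $\rho$ and $Z$ for the Gibbs
state and its partition function, and $\rho^*$ and $\hZ$ for their variational
counterparts. The whole proof is the chain
\begin{equation}\label{eq:chain}
  D(\rho^*,\rho)^2\;\le\;1-\bigl(\tr\sqrt{\rho^*}\sqrt{\rho}\bigr)^2
  \;\le\;1-\frac{\hZ}{Z}\;\le\;\beta\delta ,
\end{equation}
where $D$ is the trace distance and $\delta$ is the thermal average of the
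eigenvalue errors. The first step is one application of Cauchy--Schwarz, and
each of the other two is $e^x\ge1+x$. These ingredients are classical, and
Remark~\ref{rem:credit} gives their sources. The point is that they suffice.

Our contributions are the following.
\begin{enumerate}
\item We prove the correctness theorem without quantum entropies and without
  quoting any result of quantum information theory. Only one of its two error
  averages is needed, and the errors may keep their signs.
\item We give a direct proof of the same bound for the full trace norm, so the
  theorem is covered under either normalization of the trace distance.
\item We recover the sample bounds of Ref.~\cite{WLW} by a single estimate, with
  fewer measurements.
\end{enumerate}

\noindent\textbf{Organization.} Sec.~\ref{sec:problem} fixes the notation and
the statement to be proved. Sec.~\ref{sec:main} gives the results and relates
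them to earlier work. Sec.~\ref{sec:example} tests their sharpness on one qubit,
and Sec.~\ref{sec:conclusion} concludes. Complete proofs are in the
Supplementary Material.

\section{Problem Statement}\label{sec:problem}

Fix $\beta>0$ and a Hermitian matrix $H$ on $\mathbb{C}^N$. In the application,
$H=H(\bnu)$ and $N=2^n$. Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of
$H$, listed in any order, and put
\begin{equation}
  Z=\sum_j e^{-\beta\lambda_j},\qquad
  p_j^*=\frac{e^{-\beta\lambda_j}}{Z},\qquad
  \rho=\frac{e^{-\beta H}}{Z}.
\end{equation}
Logarithms are natural, and $0\log0=0$. For matrices, $\|X\|_1=\tr|X|$ and
$\|X\|_2=(\tr X^\dagger X)^{1/2}$. The trace distance is
$D(\sigma,\tau)=\frac12\|\sigma-\tau\|_1$.

\begin{definition}[Variational Gibbs state]\label{def:state}
Given a unitary $U$ and the computational basis $\{\ket{\psi_j}\}$, let
$\ket{u_j}=U\ket{\psi_j}$ and $\hl_j=\bra{u_j}H\ket{u_j}$. Let
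$\widehat{\mathbf p}^*$ be the probability distribution that minimizes
\begin{equation}
  G(\mathbf p)=\sum_j p_j\hl_j+\beta^{-1}\sum_j p_j\log p_j .
\end{equation}
The variational Gibbs state is
$\rho^*=\sum_j\widehat p_j^{\,*}\ket{u_j}\bra{u_j}$.
\end{definition}

In Ref.~\cite{WLW}, $U$ is the circuit returned by a variational eigensolver, and
$\widehat{\mathbf p}^*$ is the optimal point of the log-partition function
subroutine. With $\mathbf E_{\mathbf p}[x]=\sum_jp_jx_j$, the correctness theorem
states that
\begin{equation}\label{eq:target}
  D(\rho^*,\rho)\le
  \sqrt{2\beta\max\Bigl\{\mathbf E_{\widehat{\mathbf p}^*}[|\hl-\lambda|],\;
  \mathbf E_{\mathbf p^*}[|\hl-\lambda|]\Bigr\}} .
\end{equation}
We prove this for every unitary $U$. Our bounds involve only the signed average
\begin{equation}\label{eq:delta}
  \delta=\sum_jp_j^*(\hl_j-\lambda_j)\;\le\;\mathbf E_{\mathbf p^*}[|\hl-\lambda|].
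\end{equation}

The theorem is applied to the gradient of Eq.~\eqref{eq:L}, whose entries are
$\beta e_\ell-\beta\tr(\rho E_\ell)$.

\begin{definition}[Gradient estimation]
Let $g_\ell=\beta e_\ell-\beta\tr(\rho^*E_\ell)$ for $\ell=1,\dots,m$. Given $U$
and samples from $\widehat{\mathbf p}^*$, the task is to output a vector
$\mathbf s$ with $\|\mathbf s-\mathbf g\|_\infty\le\epsilon$.
\end{definition}

\section{Main results}\label{sec:main}

We first write the optimal distribution explicitly (Sec.~\ref{sec:logZ}). We
then turn to the correctness theorem (Sec.~\ref{sec:gibbs}) and to its use in
estimating gradients (Sec.~\ref{sec:grad}).

\subsection{Log-partition function estimation}\label{sec:logZ}

As is well known, the unique minimizer of $G$ is a Boltzmann distribution:
\begin{equation}\label{eq:boltzmann}
  \widehat p_j^{\,*}=\frac{e^{-\beta\hl_j}}{\hZ},\qquad
  \hZ=\sum_je^{-\beta\hl_j},\qquad
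  -\beta G(\widehat{\mathbf p}^*)=\log\hZ .
\end{equation}
For completeness, this is checked in Sec.~\ref{app:boltzmann}. Thus $\log\hZ$ is
the estimate of $\log Z$ that the subroutine returns. The function $G$ plays no
further role.

\subsection{Gibbs state approximation}\label{sec:gibbs}

The error of $\hZ$ controls the error of the whole state.

\begin{proposition}[Correctness]\label{prop:main}
For every Hermitian $H$, unitary $U$ and $\beta>0$,
\begin{equation}\label{eq:main}
  D(\rho^*,\rho)^2\le 1-\frac{\hZ}{Z}\le\beta\delta .
\end{equation}
In particular, Eq.~\eqref{eq:target} holds.
\end{proposition}

\begin{proof}[Sketch of Proof]
Convexity of the exponential gives
$\bra{u_j}e^{-\beta H/2}\ket{u_j}\ge e^{-\beta\hl_j/2}$. Multiplying by
$e^{-\beta\hl_j/2}$ and summing gives
$\tr\sqrt{\rho^*}\sqrt\rho\ge(\hZ/Z)^{1/2}$. Cauchy--Schwarz, applied to a
difference of two squares, turns this overlap into a trace distance. The last
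inequality is $1-e^{-x}\le x$, term by term. The full proof is in
Sec.~\ref{app:main}.
\end{proof}

\begin{remark}\label{rem:credit}
The first inequality in Eq.~\eqref{eq:chain} is due to Holevo~\cite{Holevo}, and
the factorization behind it goes back to Powers and St{\o}rmer~\cite{PS}. We
include its proof. The convexity step is the one by which
Peierls~\cite{Peierls} showed $\hZ\le Z$, used here at $\beta/2$. The closest
relative of our overlap bound is
$S(\sigma\|\tau)\ge-2\log\tr\sqrt\sigma\sqrt\tau$, where $S$ is the relative
entropy. Carlen and Lieb~\cite{CL} use it as an alternative to Pinsker's
inequality. They derive it from the Peierls--Bogoliubov and Golden--Thompson
inequalities, and note that it also follows from the monotonicity of R\'enyi
divergences in their order. Our bound is its special case
$(\sigma,\tau)=(\rho^*,\rho)$. This case can be read off the diagonal, so the
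relative entropy never has to be introduced. Weighted energy errors such as
$\delta$ are also used by Ding, Hong and Schilling~\cite{DHS} to control
ensembles with prescribed weights.
\end{remark}

\begin{remark}
Dropping from $\hZ$ the terms outside a set $J$ of levels gives, in the same way,
\begin{equation}
  D(\rho^*,\rho)^2\le\sum_{j\notin J}p_j^*+\beta\sum_{j\in J}p_j^*(\hl_j-\lambda_j).
\end{equation}
A level that has not been learned therefore costs at most its Gibbs weight,
however large its error is. This supports the suggestion in Ref.~\cite{WLW} that
a few low-lying levels can be enough.
\end{remark}

Ref.~\cite{WLW} does not spell out the normalization of $D$, and its argument
yields Eq.~\eqref{eq:target} even if the customary factor $1/2$ is left out. For
that stronger reading, Proposition~\ref{prop:main} loses a factor $\sqrt2$. The
next result has no such loss.

\begin{proposition}[Full trace norm]\label{prop:sharp}
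For every Hermitian $H$, unitary $U$ and $\beta>0$,
\begin{equation}\label{eq:sharp}
  \|\rho^*-\rho\|_1^2\le2\log\frac{Z}{\hZ}\le2\beta\delta .
\end{equation}
In particular, Eq.~\eqref{eq:target} holds with $\|\rho^*-\rho\|_1$ on its
left-hand side.
\end{proposition}

\begin{remark}
The proof, in Sec.~\ref{app:sharp}, is independent of
Proposition~\ref{prop:main}. It consists of one Cauchy--Schwarz inequality,
Taylor's formula for $x\log x$, and Jensen's inequality, all for scalars. In
effect it proves the required case of Pinsker's inequality directly, with no
appeal to monotonicity. The weighted Cauchy--Schwarz step is a variant
of~\cite[Lemma~5]{Temme}. Combining it with that Taylor formula is a known route
to Pinsker's inequality, which Schmitt~\cite{Schmitt} follows using the tracial
joint spectral measure. We use instead the overlaps of two eigenbases, as in
Nussbaum and Szko{\l}a~\cite{NS}.
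\end{remark}

\subsection{Gradient estimation}\label{sec:grad}

We analyze the median-of-means procedure of~\cite[Algorithm~3]{WLW}, with each
expectation value evaluated from a single shot.
\begin{enumerate}
\item Draw $R$ groups of $K$ indices, all independently, from
  $\widehat{\mathbf p}^*$.
\item For each drawn index $j$ and each $\ell$, prepare a fresh copy of
  $\ket{u_j}$ and measure $E_\ell$ once.
\item For each $\ell$, average the outcomes within each group, and let $M_\ell$
  be a median of the $R$ averages. Output $s_\ell=\beta e_\ell-\beta M_\ell$.
\end{enumerate}

\begin{proposition}[Sample complexity]\label{prop:samples}
Let $\epsilon>0$, $\eta\in(0,1)$, $K=\lceil16\beta^2/\epsilon^2\rceil$ and
$R=\lceil\log_2(2m/\eta)\rceil$. The procedure uses $KR$ samples and $mKR$
measurements. With probability greater than $1-\eta$,
\begin{equation}
  \|\mathbf s-\mathbf g\|_\infty\le\epsilon
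  \qquad\text{and}\qquad
  \|\mathbf s-\nabla L(\bnu)\|_\infty\le\epsilon+\beta\sqrt{2\beta\delta}.
\end{equation}
\end{proposition}

The proof is in Sec.~\ref{app:samples}. The sample count is that
of~\cite[Proposition~4]{WLW}, whose proof also measures the precision $\epsilon$
from $\mathbf g$. The measurement count there has a further factor of order
$\beta^2(n+\log(m/\eta))/\epsilon^2$, because each $\bra{u_j}E_\ell\ket{u_j}$ is
first estimated accurately. An unbiased estimate is enough, an idea familiar
from stochastic gradient methods for variational circuits~\cite{Sweke}.

\begin{remark}
The same argument covers the two loss evaluations
in~\cite[Propositions~1 and~2]{WLW}. Draw $j$ from any distribution $\mathbf p$,
and let $X_\ell$ be the outcome for $E_\ell$. Then $\sum_\ell\nu_\ell X_\ell$ has
mean $\sum_jp_j\hl_j$ and modulus at most $\|\bnu\|_1\le\sqrt m\,\|\bnu\|_2$.
Hence $\lceil\log_2(1/\eta)\rceil$ groups of size
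$\lceil16m\|\bnu\|_2^2/\epsilon^2\rceil$ give precision $\epsilon$ with
probability at least $1-\eta$.
\end{remark}

\section{A One-Qubit Example}\label{sec:example}

Take $H=\operatorname{diag}(-1,1)$, and let $U$ tilt the computational basis by
an angle $\phi\in(0,\pi/2)$ on the Bloch sphere. Then
$\hl=(-\cos\phi,\cos\phi)$ and $\delta=(1-\cos\phi)\tanh\beta$. The Bloch vector
of $\rho$ has length $\tanh\beta$, and that of $\rho^*$ makes the angle $\phi$
with it. The trace norm of $\rho^*-\rho$ is the Euclidean distance between these
vectors, so
\begin{equation}
  \|\rho^*-\rho\|_1\ge\tanh\beta\,\sin\phi ,\qquad
  \frac{\|\rho^*-\rho\|_1^2}{\beta\delta}\ge(1+\cos\phi)\,\frac{\tanh\beta}{\beta}.
\end{equation}
Letting $\phi,\beta\to0$ shows that the constant $2$ in Eq.~\eqref{eq:sharp} is
optimal. Both averages in Eq.~\eqref{eq:target} equal $1-\cos\phi$, so the square
root there cannot be replaced by a higher power.

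\section{Conclusion}\label{sec:conclusion}

The correctness theorem of Wang, Li and Wang follows from the tangent line of the
exponential and the Cauchy--Schwarz inequality. The quantity that links the
eigenvalue errors to the state error is the ratio $\hZ/Z$. Like the original
theorem, our results describe the accuracy of a given circuit. They do not bound
the cost of training it, or the classical cost of finding
$\widehat{\mathbf p}^*$.

\appendix
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}
\begin{center}
{\Large\textbf{Supplementary Material}}
\end{center}

\section{Proof for Eq.~(\ref{eq:boltzmann})}\label{app:boltzmann}

Put $q_j=e^{-\beta\hl_j}/\hZ$. For every probability distribution $\mathbf p$,
\begin{equation}
  \beta G(\mathbf p)+\log\hZ=\sum_j\Bigl(p_j\log\frac{p_j}{q_j}-p_j+q_j\Bigr).
\end{equation}
If $p_j=0$, the $j$th term is $q_j>0$. Otherwise it is $p_j(e^x-1-x)$ with
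$x=\log(q_j/p_j)$. So each term is nonnegative, and vanishes exactly when
$p_j=q_j$. \qed

\section{Proof for Proposition~\ref{prop:main}}\label{app:main}

\noindent\textbf{Proposition~\ref{prop:main}.}
\emph{$D(\rho^*,\rho)^2\le1-\hZ/Z\le\beta\delta$.}

\begin{proof}
Let $A=\sqrt{\rho^*}$, $B=\sqrt\rho$ and $a=\tr AB$.

First, choose a Hermitian unitary $W$ with $W(\rho^*-\rho)=|\rho^*-\rho|$. The
Hermitian part of $(A-B)(A+B)$ is $A^2-B^2=\rho^*-\rho$, and
$\|A\pm B\|_2^2=2\pm2a$. By Cauchy--Schwarz,
\begin{equation}\label{eq:s1}
  2D(\rho^*,\rho)=\operatorname{Re}\tr\bigl[W(A-B)(A+B)\bigr]
  \le\|A-B\|_2\,\|A+B\|_2=2\sqrt{1-a^2}.
\end{equation}

Second, $e^X\succeq I+X$ for every Hermitian $X$, as one sees by diagonalizing
$X$. The matrix $X=-\beta(H-\hl_jI)/2$ has expectation zero in $\ket{u_j}$, so
$\bra{u_j}e^{-\beta H/2}\ket{u_j}\ge e^{-\beta\hl_j/2}$. Computing $\tr AB$ in
the basis $\{\ket{u_j}\}$ gives
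\begin{equation}\label{eq:s2}
  a=\frac{1}{\sqrt{\hZ Z}}\sum_je^{-\beta\hl_j/2}\bra{u_j}e^{-\beta H/2}\ket{u_j}
  \ge\frac{\hZ}{\sqrt{\hZ Z}}=\sqrt{\frac{\hZ}{Z}} .
\end{equation}

Third, since $1-e^{-x}\le x$,
\begin{equation}\label{eq:s3}
  1-\frac{\hZ}{Z}=\sum_jp_j^*\bigl(1-e^{-\beta(\hl_j-\lambda_j)}\bigr)
  \le\beta\sum_jp_j^*(\hl_j-\lambda_j)=\beta\delta .
\end{equation}
Eqs.~\eqref{eq:s1}--\eqref{eq:s3} prove the claim, and Eq.~\eqref{eq:target}
follows by Eq.~\eqref{eq:delta}.
\end{proof}

\section{Proof for Proposition~\ref{prop:sharp}}\label{app:sharp}

\noindent\textbf{Proposition~\ref{prop:sharp}.}
\emph{$\|\rho^*-\rho\|_1^2\le2\log(Z/\hZ)\le2\beta\delta$.}

\begin{proof}
Write $q_j=\widehat p_j^{\,*}$ and $p_k=p_k^*$. Let $\{\ket{v_k}\}$ be an
orthonormal basis with $H\ket{v_k}=\lambda_k\ket{v_k}$, and let $W$ be a unitary
with $(\rho^*-\rho)W=|\rho^*-\rho|$. Then
\begin{equation}
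  \|\rho^*-\rho\|_1=\sum_{j,k}(q_j-p_k)\braket{u_j}{v_k}\bra{v_k}W\ket{u_j}.
\end{equation}
The arrays $w_{jk}=|\braket{u_j}{v_k}|^2$ and $|\bra{v_k}W\ket{u_j}|^2$ have all
row and column sums equal to $1$. For $t\in[0,1]$ we therefore have
$\sum_{j,k}(tq_j+(1-t)p_k)\,|\bra{v_k}W\ket{u_j}|^2=1$, and Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
  \|\rho^*-\rho\|_1^2\le\sum_{j,k}w_{jk}\,\frac{(q_j-p_k)^2}{tq_j+(1-t)p_k}.
\end{equation}
For $p,q>0$, Taylor's formula for $x\log x$ at $p$ reads
\begin{equation}
  q\log\frac qp-q+p=\int_0^1(1-t)\,\frac{(q-p)^2}{tq+(1-t)p}\,dt .
\end{equation}
Multiplying Eq.~\eqref{eq:cs} by $1-t$ and integrating over $[0,1]$, we obtain
\begin{equation}
  \frac12\|\rho^*-\rho\|_1^2
  \le\sum_{j,k}w_{jk}\Bigl(q_j\log\frac{q_j}{p_k}-q_j+p_k\Bigr)
  =\log\frac{Z}{\hZ}.
\end{equation}
For the equality, note that the terms $-q_j$ and $p_k$ contribute $-1$ and $1$,
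that $\log(q_j/p_k)=\log(Z/\hZ)+\beta(\lambda_k-\hl_j)$, and that
$\sum_kw_{jk}\lambda_k=\hl_j$. Lastly, Jensen's inequality gives
$\hZ/Z=\sum_jp_je^{-\beta(\hl_j-\lambda_j)}\ge e^{-\beta\delta}$.
\end{proof}

\section{Proof for Proposition~\ref{prop:samples}}\label{app:samples}

\noindent\textbf{Proposition~\ref{prop:samples}.}
\emph{For the stated $K$ and $R$, with probability greater than $1-\eta$, both
$\|\mathbf s-\mathbf g\|_\infty\le\epsilon$ and
$\|\mathbf s-\nabla L(\bnu)\|_\infty\le\epsilon+\beta\sqrt{2\beta\delta}$.}

\begin{proof}
Fix $\ell$. The $KR$ outcomes for $E_\ell$ are independent, take the values
$\pm1$, and have mean $\tr(\rho^*E_\ell)$. Call a group bad if its average is
farther than $\epsilon/\beta$ from this mean. By Chebyshev's inequality, a group
is bad with probability at most $\beta^2/(K\epsilon^2)\le1/16$.

If $|s_\ell-g_\ell|>\epsilon$, then at least $R/2$ groups are bad. The groups are
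independent and there are $2^R$ sets of groups, so this has probability at most
\begin{equation}
  2^R\cdot16^{-R/2}=2^{-R}\le\frac{\eta}{2m}.
\end{equation}
A union bound over $\ell$ proves the first inequality. The second follows from
it, because Proposition~\ref{prop:sharp} gives
\begin{equation*}
  \Bigl|g_\ell-\frac{\partial L}{\partial\nu_\ell}\Bigr|
  =\beta\,\bigl|\tr[(\rho^*-\rho)E_\ell]\bigr|
  \le\beta\|\rho^*-\rho\|_1\le\beta\sqrt{2\beta\delta}. \qedhere
\end{equation*}
\end{proof}

\end{document}
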